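# On the Exact Expressive Efficiency of Overlapping Convolutional Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharir and Shashua showed that overlapping windows make convolutional arithmetic circuits exponentially more efficient, by bounding from below the rank $r$ of a matricized grid tensor. We strengthen their theorem for general architectures and complement it with an upper bound. For networks that alternate convolutions with pooling, the two bounds determine $\log r$ up to an absolute constant, uniformly in the image side $H$, the kernel sizes and the width $D$. With fixed kernels, a fixed representation layer and $D\le\sqrt H$, the answer is $\Theta(H\sqrt{D\log H})$. Here the original theorem gives a constant, and the best later bound is $\Omega(H)$. The same order holds for the maximal entanglement entropy. We also give a matching simulation, which determines the logarithm of the size of the smallest equivalent non-overlapping network up to a constant factor.

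## 1 Introduction

A convolutional layer *overlaps* when its windows are wider than its stride. Nearly every convolutional network in use has such layers. Expressive efficiency offers an explanation: without overlaps, a network may have to grow enormously to compute the same function. Sharir and Shashua (2018) proved this for Convolutional Arithmetic Circuits (ConvACs). Their main theorem is a lower bound on a rank $r$ that measures the interaction between the two halves of the input. A non-overlapping network needs about $r$ channels to reproduce that interaction.

Consider the usual design, in which $B\times B$ convolutions alternate with $2\times2$ pooling over an $H\times H$ map of $M$ features. Their bound on $\log r$ is then of order $B^2\log M$, however large the image is. Levine et al. (2019) raised it to order $BH\log M$, which is the best bound we know of. Neither bound improves once the width exceeds $2M$, and neither comes with an upper bound. This leaves two questions. **What does it really cost to remove the overlaps from a network?** And **does this cost grow with the width?**

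We answer both. We prove a lower bound for general architectures that contains the original theorem as a special case, and an upper bound of a similar form. For pooled networks of uniform width with bounded kernels, they determine $\log r$ within a factor $O(\log H)$. For the usual design and its VGG-style variants, they determine it within an absolute constant. For fixed $B$ and $M$, and width $D\ge 2M$, the comparison is as follows.

| | $\log r$ |
|---|---|
| Sharir and Shashua (2018) | $\Omega(1)$ |
| Levine et al. (2019) | $\Omega(H)$ |
| This paper, $D\le\sqrt H$ | $\Theta\big(H\sqrt{D\log H}\big)$ |
| This paper, $H^2\le D\le e^{H^2}$ | $\Theta\big(H^{2-\eta}(\log D)^{\eta/2}\big)$, with $\eta=1/\log_2(2B)$ |

## 2 Overlapping Circuits and Their Sites

We use the model of Sharir and Shashua (2018), with all locations written in input coordinates. Layer $0$ is the representation layer. It applies $M\ge2$ fixed functions $f_1,\dots,f_M$ at each *pixel* of $\{0,\dots,H-1\}^2$, where $H$ is even.

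Layer $l\in\{1,\dots,L\}$ has stride $S_l$, window size $R_l\ge S_l$ and $D_l$ channels. Its total stride and total receptive field are

$$T_l=S_1\cdots S_l,\qquad W_l=1+\sum_{k\le l}(R_k-1)T_{k-1},\qquad T_0=1 .$$

The *sites* of layer $l$ are the pixel locations whose coordinates are multiples of $T_l$. Sites of different layers are regarded as distinct. The *cell* and the *receptive field* of a site $\nu$ are the squares with top-left corner $\nu$ and sides $T_l$ and $W_l$, respectively. Channel $c$ at $\nu$ computes

$$O^{(l)}_c(\nu)=\prod_{a,b=0}^{R_l-1}\ell_{l,c,a,b}\Big(O^{(l-1)}\big(\nu+T_{l-1}(a,b)\big)\Big).$$

Here $O^{(l-1)}$ is zero outside the image, and the $\ell_{l,c,a,b}$ are affine functions whose coefficients are the parameters. The positions appearing in the product form the *window* of $\nu$.

We assume $T_L\ge H$, so the last layer has a single site. The *score* is one of its channels. The network is *non-overlapping* if $R_l=S_l$ for all $l$, and it has *width* $D$ if $D_1=\dots=D_{L-1}=D$.

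Parameters are shared between the sites of a layer. All our bounds also hold without sharing: the upper bounds never use it, and a shared example is also an unshared one.

## 3 Measuring Efficiency Through Grid Tensors

### 3.1 Preliminaries

Fix template vectors $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$ for which $F=(f_j(\mathbf x^{(i)}))$ is non-singular. The *grid tensor* $\mathcal A$ lists the score for each assignment of templates to pixels. The *content* of a set of pixels is the assignment restricted to that set.

For a set $Q$ of pixels, arrange $\mathcal A$ as a matrix whose columns are indexed by the contents of $Q$ and whose rows are indexed by the contents of its complement. Let $r(Q)$ be the rank of this *matricization*. We write $r$ when $Q$ is the right half of the image; the top–bottom partition is symmetric. "Almost all" refers to Lebesgue measure on the parameters, and $\log$ is the natural logarithm.

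### 3.2 The Known Lower Bound

Fix a layer $K<L$ with $W_K>H/2$. Let $W$ be the smallest total receptive field above $H/2$ that this layer can have when the windows are shrunk to sizes $t_l\in[S_l,R_l]$. Theorem 1 of Sharir and Shashua (2018) states that, for almost all parameters,

$$r\ \ge\ \min\Big\{M,\ \big\lfloor\tfrac12\min_{l\le K}D_l\big\rfloor\Big\}^{\left\lfloor\frac{H-W}{T_K}+1\right\rfloor\cdot\left\lceil\frac{H}{T_K}\right\rceil}.\tag{1}$$

We have made explicit the condition $K<L$, which their proof uses. The exponent counts pairs of pixels joined across the partition, and each pair contributes at most $M$.

## 4 The Exact Efficiency of Overlapping Architectures

We first define the quantities missing from (1), and then state the results. Approximation and entanglement entropy are treated in app. A.

### 4.1 Paths and Crossing Sites

A *path* is a sequence of sites in consecutive layers, each lying in the window of the next. Let $p(\nu)$ be the number of paths from $\nu$ to the last layer. For $\nu$ in layer $l$, it is the number of ways to write

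$$\nu=\sum_{k>l}T_{k-1}(a_k,b_k),\qquad 0\le a_k,b_k<R_k .\tag{2}$$

Always $p(\nu)\ge1$, with equality in non-overlapping networks. The score has degree at most $p(\nu)$ in the channels at $\nu$. This is how overlaps *above* a layer, which (1) ignores, enter our bounds.

A *quadrant* is a set of pixels $Q=\{(i,j):i\ge i_0,\ j\ge j_0\}$. The right half of the image is an example. A site is *crossing* for $Q$ if it lies outside $Q$ and its window contains a site in $Q$.

### 4.2 Main Results

Define

$$\beta(m,d,p)=\max\Big\{\min\{m,\,1+\max(d,p)\},\ \ \min\big\{m,\tbinom{d+p}{d}\big\}^{1/4}\Big\}.$$

**Theorem 1.** *Let $0\le J<K<L$ and $d\ge1$. Suppose that $D_l\ge2d$ for $1\le l<K$, and that $D_K\ge d$. Choose a shift*

$$\Delta=\sum_{l=J+1}^K a_lT_{l-1},\qquad\text{with integers }0\le a_l<R_l\text{ and }a_K\ge1 .$$

*Call a site $\nu$ of layer $K$ a* bridge *if the $T_J\times T_J$ squares with top-left corners $\nu$ and $\nu+(0,\Delta)$ lie in the left and right halves of the image, respectively. Then, for almost all parameters,*

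$$r\ \ge\prod_{\nu\text{ a bridge}}\beta\big(M^{T_J^2},\,d,\,p(\nu)\big).$$

*Proof sketch.* The first $J$ layers encode whole cells as vectors in $\mathbb R^d$. The layers up to $K$ bring together two encodings $\phi,\phi'$ at distance $\Delta$. The remaining layers raise $1+\langle\phi,\phi'\rangle$ to the power $p(\nu)$. The main step is to show that a narrow encoder with shared parameters gives this kernel a large rank. The full proof is in app. B.2. ∎

To recover (1), take $J=0$ and $a_l=t_l-1$, and let $d$ be the base in (1). Replace $K$ by the last layer with $t_l>1$, which does not change $T_K$. Then $\Delta=W-1\ge H/2$, so the bridges are the sites $(i,j)$ with $j\le H-W$. These are the sites counted by the exponent of (1), and each contributes at least $\min\{M,d+1\}$. Taking $J>0$ lets a single bridge contribute a factor exponential in the width.

The same binomial coefficients limit the rank from above.

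**Theorem 2.** *Let $Q$ be a quadrant, and let $\mathcal C$ be the set of its crossing sites in layers $1,\dots,L-1$. For any $\mathcal E\subseteq\mathcal C$, let $Z$ be the set of pixels of $Q$ that lie in the receptive field of some site of $\mathcal E$. Then, for all parameters,*

$$r(Q)\ \le\ M^{|Z|}\prod_{\nu\in\mathcal C\setminus\mathcal E}\binom{D(\nu)+p(\nu)}{p(\nu)},$$

*where $D(\nu)$ is the number of channels at $\nu$.*

*Proof sketch.* A crossing site receives one scalar per channel from $Q$. We enumerate the contents of $Z$ and count monomials in the remaining scalars. The full proof is in app. B.3. ∎

Together, the two theorems locate the rank for arbitrary window sizes.

**Corollary 1.** *Consider a ConvAC of width $D\ge2$ in which $T_L=H$ is a power of two. Put $\rho=\max_{1\le l<L}W_l/T_{l-1}$ and*

$$X=\max_{1\le l<L}\ \sum_{\nu}\log\min\Big\{M^{T_{l-1}^2},\binom{D+p(\nu)}{D}\Big\},$$

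*where the sum runs over the sites of layer $l$ that are crossing for the right half. Then, for almost all parameters,*

$$X/(12\rho)\ \le\ \log r\ \le\ \rho^2LX .$$

If the window sizes and the number of consecutive stride-one layers are bounded, then $\rho=O(1)$ and $L=O(\log H)$. In that case $\log r$ is determined within a factor $O(\log H)$.

For the most common design we remove this factor. A *conv–pool network* has $H=2^n$ and consists of $n$ blocks of identical shape, optionally followed by a dense layer. A block has stride-one layers with window sizes $C_1,\dots,C_N\ge2$, followed by a pooling layer with $R=S=2$. Define

$$B=1+\sum_i(C_i-1),\qquad G(x)=\prod_i\big(1+x+\dots+x^{C_i-1}\big),$$

$$\sum_{v\ge0}\pi(v)x^v=\frac1{1-x}\prod_{j\ge0}G\big(x^{2^j}\big).$$

The sequence $\pi$ is non-decreasing, and it counts paths along one axis. As in Proposition 2 of Sharir and Shashua (2018), we take width $D\ge2M$.

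**Theorem 3.** *Consider a conv–pool network of width $D\ge2M$. Let $h_*$ be the smallest $h\in\{1,2,4,\dots,H\}$ for which*

$$\binom{D+\pi(h)^2}{D}\ \ge\ M^{(H/h)^2},$$

*and put $\Lambda=H^2\log M\cdot\min\{1,B/h_*\}$.*

1. *For almost all parameters, $\Lambda/100\le\log r\le12\Lambda$. The upper bound holds for all parameters.*
2. *For almost all parameters, every non-overlapping ConvAC with total stride $H$ and the same grid tensor has a layer with at least $e^{\Lambda/100}-1$ channels.*
3. *For all parameters, some such ConvAC has at most $e^{200\Lambda}$ channels in each layer.*

The number $h_*$ exists because $h=H$ satisfies the inequality.

*Proof sketch.* On maps larger than $h_*$, a site is limited by the number of pixels in its cell. On smaller maps, it is limited by its channels and paths. We apply theorems 1 and 2 near the size where these limits meet. The simulation uses theorem 2 for all quadrants. The full proof is in app. B.4. ∎

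**Corollary 2.** *Fix $M$, the block and $\varepsilon>0$. Put $\gamma=\sum_i\log_2C_i$ and $\theta=2\gamma/(\gamma+1)\in[1,2)$. As $H\to\infty$, for almost all parameters,*

$$\log r=\begin{cases}\Theta\big(H\sqrt{D\log H}\big)&\text{if }2M\le D\le H^{\theta-\varepsilon},\\[3pt]\Theta\big(H^{2-\frac1{\gamma+1}}(\log D)^{\frac1{2\gamma+2}}\big)&\text{if }H^{\theta+\varepsilon}\le D\le e^{H^2}.\end{cases}$$

Thus, even at constant width, $\log r$ exceeds the length of the boundary by a factor of order $\sqrt{\log H}$. Width helps polynomially up to about $H^\theta$, and only logarithmically afterwards. Reaching the maximal order $H^2$ requires $\log D=\Omega(H^2)$.

The corollary also separates architectures to which Sharir and Shashua assign the same bound. At $D=H^2$, one $5\times5$ convolution per block gives $\log r=H^{1.69\ldots+o(1)}$, whereas two $3\times3$ convolutions give $H^{1.76\ldots+o(1)}$.

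## 5 Discussion

Overlaps play two roles. They bring the two sides of a partition together, and they let a value be used many times on its way to the output. Bound (1) captures the first role. Accounting for the second gives the exact order of $\log r$ for conv–pool networks.

Our proofs build on several earlier ideas. The pairing of two streams of channels, and its reduction to a Kronecker product, are due to Sharir and Shashua (2018). Levine et al. (2019) placed the pairs along the boundary, obtaining entropy $\Omega(\min\{\alpha^2,B\alpha\})$ for an $\alpha\times\alpha$ region in a pooled network. They also found a logarithmic correction to the area law in deep recurrent networks.

Entrywise powers of Gram matrices were used for self-attention by Levine et al. (2020), and for graph networks by Razin et al. (2023), whose bounds are expressed through walk counts. Upper bounds by counting monomials appear in Levine et al. (2020) and Paul (2026). Wang et al. (2026) show that $\binom{d+p}{d}$ is the largest rank attainable with *arbitrary* encoders into $d$ dimensions and an *arbitrary* decoder of degree $p$, and they discuss both scalar and bitwise encodings. Here the encoder and decoder must both be realized by the given convolutional architecture. Our simulation uses the hierarchical tensor format (Hackbusch, 2012), which Cohen et al. (2016) connected to ConvACs.

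Some gaps remain. Outside the conv–pool family, our bounds differ by the factor in corollary 1, and our tightness results assume uniform width. We make no claim about ReLU networks.

## A Approximation and Entanglement Entropy

A large rank could be due to negligible singular values. For suitable parameters this is not the case.

The *stable rank* of a non-zero matrix $A$ is $\operatorname{sr}(A)=\|A\|_F^2/\|A\|_2^2$. By the Eckart–Young theorem, every matrix $A'$ of rank at most $\operatorname{sr}(A)/2$ satisfies $\|A-A'\|_F^2\ge\frac12\|A\|_F^2$. The *entanglement entropy* of $A$ is the entropy of its normalized squared singular values. It lies between $\log\operatorname{sr}(A)$ and $\log\operatorname{rank}(A)$.

**Theorem 4.** *Fix $M$ and the block of a conv–pool network of width $2M\le D\le\sqrt H$. For large $H$, there are parameters for which the left–right matricization has stable rank $\exp\big(\Omega(H\sqrt{D\log H})\big)$. Consequently, the maximal entanglement entropy is $\Theta(H\sqrt{D\log H})$.*

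*Proof sketch.* We encode cells by integer vectors, and raise a decreasing function of their distance to a high power. This gives nearly diagonal matrices. The full proof is in app. B.6. ∎

## B Deferred Proofs

### B.1 Preliminaries

Any factor in a layer can be set to the constant $1$. A channel can therefore compute any product of affine functions at distinct window positions. In particular, it can *copy* a linear combination of the channels at one position, with value $0$ if that position is outside the image. Since $F$ is non-singular, every function of the content of a pixel is a linear combination of its representation channels.

Suppose a matrix depends polynomially on parameters and has rank at least $k$ at one point. Then it has rank at least $k$ almost everywhere, because some $k\times k$ minor is a non-zero polynomial. Since rank is lower semicontinuous, it also suffices that scalar multiples of its values converge to a matrix of rank at least $k$. We refer to this as *genericity*.

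For positive integers $x,y,p$ and $d=\lfloor D/2\rfloor\ge1$, we have

$$\Big(1+\frac yx\Big)^x\le\binom{x+y}{x}\le e^x\Big(1+\frac yx\Big)^x,\qquad\binom{D+p}{D}\le\binom{d+p}{d}^3.\tag{3}$$

The first pair of inequalities is standard. The last follows by splitting a monomial in $D\le3d$ variables into three monomials in at most $d$ variables each.

### B.2 Proof of Theorem 1

An *encoder* consists of layers $1,\dots,J$, restricted to $d$ channels and to the top-left $S_l\times S_l$ positions of each window, followed by a linear map into $\mathbb R^d$. Its output $\phi$ at a site of layer $J$ depends only on the cell of that site. A cell inside the image has $m=M^{T_J^2}$ contents.

**Claim 1.** *Let $p\ge1$, and let $q,g$ be integers such that*

$$2\le q\le m,\qquad1\le g\le\lceil\tfrac14\log_qm\rceil,\qquad g\le\min(d,p),\qquad g(q-1)\le\max(d,p).$$

*Then, for some encoder, the polynomials of degree at most $p$ in $\phi$ span a space of functions of the content whose dimension is at least $q^g$.*

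*Proof.* We extract $g$ *symbols* with values in $\{0,\dots,q-1\}$, which can be set independently by choosing the content. We store them in one of two forms.

- *Scalar form, used if $p\ge d$.* A symbol occupies one channel, which takes distinct values at the $q$ values of the symbol. Monomials with all exponents below $q$ have degree at most $g(q-1)\le p$.
- *Indicator form, used if $p<d$.* A symbol occupies $q-1$ channels, the indicators of its non-zero values. Products of at most one indicator per symbol have degree at most $g\le p$.

In either case $g$ symbols fit in $d$ channels, and the listed monomials span all functions on $\{0,\dots,q-1\}^g$. It remains to compute the symbols.

Let $I\in\{0,\dots,J\}$ be the first layer with $M^{T_I^2}\ge q$. We show that each cell of layer $I$ supplies $k\ge\frac14T_I^2\log_qM$ independent symbols, of which $\min(k,g)$ are available at its site.

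If $I=0$, take $k=\lfloor\log_qM\rfloor\ge\frac12\log_qM$. Identify $q^k$ of the contents of a pixel with strings of $k$ symbols. Both storage forms are linear in the representation channels.

If $I\ge1$, put $q_0=M^{T_{I-1}^2}<q$. The layers below $I$ record the entire content of each cell, as follows.

- In indicator form, they hold one indicator per content. Each is a product of indicators for the sub-cells, and at most $q_0\le q-1\le d$ channels are needed.
- In scalar form, they hold one injective function of the content. Given such functions $\tau_i$ for the sub-cells, use $\prod_i(b_i+\tau_i)$. Distinct tuples $(\tau_i)$ give distinct polynomials in $(b_i)$. There are finitely many tuples, so some choice of $(b_i)$ separates them all.

Let $t=\lceil\log_{q_0}q\rceil$. Then $t\le S_I^2$ and $t\le2\log_{q_0}q$. Among the $S_I^2$ sub-cells of a cell of layer $I$, form $k=\lfloor S_I^2/t\rfloor$ disjoint groups of size $t$. Each group has at least $q$ contents, and we choose $q$ of them as the values of a symbol. Layer $I$ stores that symbol by the products just described, restricted to its group. As required,

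$$k\ge\frac{S_I^2}{2t}\ge\tfrac14S_I^2\log_qq_0=\tfrac14T_I^2\log_qM .$$

Each of the layers $I+1,\dots,J$ now copies the symbols of its sub-cells, keeping only $g$ if there are more. A cell of layer $J$ supplies $k(T_J/T_I)^2$ symbols. This integer is at least $\frac14\log_qm$, and hence at least $g$. ∎

**Claim 2.** *For almost every encoder and every $p\ge1$, the $m\times m$ matrix*

$$\Gamma_p=\big[(1+\langle\phi(s),\phi(s')\rangle)^p\big]_{s,s'},$$

*indexed by the contents of a cell, has rank at least $\beta(m,d,p)$.*

*Proof.* Let $V$ tabulate the monomials of degree at most $p$ in $\phi(s)$. The multinomial theorem gives $\Gamma_p=VCV^\top$ with $C$ diagonal and positive. Hence $\operatorname{rank}\Gamma_p=\operatorname{rank}V$. By genericity, and because a countable union of null sets is null, it suffices to find one encoder for each $p$.

Put $x=\min(d,p)$ and $y=\max(d,p)$. Claim 1 with $g=1$ and $q=\min\{m,y+1\}$ gives the first term of $\beta$. If $y+1\ge m$, the rank is full and we are done.

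Otherwise take $q=1+\lfloor y/x\rfloor\in[2,m]$ and $g=\min\{x,\lceil\frac14\log_qm\rceil\}$. Claim 1 gives rank at least $\min\{q^x,m^{1/4}\}$. By (3),

$$\binom{d+p}{d}\le\big(e(q+1)\big)^x\le q^{4x},$$

which gives the second term. ∎

**Claim 3.** *Fix layers $1,\dots,K$, with $K<L$. Let $z$ be an affine function of the channels of layer $K$, with constant term $1$. Then $\prod_\nu z(\nu)^{p(\nu)}$, taken over the sites of layer $K$, is a limit of scalar multiples of grid tensors of the network.*

*Proof.* Use one channel in each layer above $K$. Layer $K+1$ computes $\lambda$ times the product of $z$ over its window. Each later layer computes the product of $1+O$ over its window, where $O$ is the channel below. Positions outside the image contribute the factor $1$.

For a site $\omega$ above layer $K$, let $e(\omega)$ count the paths from layer $K+1$ to $\omega$. We have $e(\omega)\ge1$, since the top-left position of a window is always a site.

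By induction, the value at $\omega$ is a polynomial in $\lambda$ of degree at most $e(\omega)$, and its coefficient of $\lambda^{e(\omega)}$ is

$$\prod_\nu z(\nu)^{\#\{\text{paths from }\nu\text{ to }\omega\}}.$$

Indeed, adding $1$ does not change this coefficient, and taking the product over a window adds the path counts. At the last layer, divide by $\lambda^{e(\omega)}$ and let $\lambda\to\infty$. ∎

*Proof of theorem 1.* Set $\phi=0$ at positions outside the image. For each site $\nu$ of layer $K$, put

$$z(\nu)=1+\big\langle\phi(\nu),\ \phi(\nu+(0,\Delta))\big\rangle .$$

For a given input, this is a polynomial in the parameters of the encoder, and it equals $1$ when the final linear map vanishes. There are finitely many sites and inputs. We may therefore fix an encoder that satisfies claim 2 and for which no $z(\nu)$ ever vanishes.

Layers $J+1,\dots,K-1$ carry two streams of $d$ channels, both starting from $\phi$. In layer $l$, the first stream copies window position $(0,0)$ and the second copies position $(0,a_l)$. Layer $K$ multiplies the first stream at $(0,0)$ by the second at $(0,a_K)$, channel by channel. This is allowed because $a_K\ne0$. If $K=J+1$, both factors are read directly from $\phi$.

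Channel $c\le d$ of layer $K$ now equals $\phi_c(\nu)\phi_c(\nu+(0,\Delta))$. So claim 3 applies to $z$, and by genericity it suffices to bound the rank of $\prod_\nu z(\nu)^{p(\nu)}$.

The factor $z(\nu)$ depends on two cells of layer $J$, the first lying to the left of the second. Call a cell *free* if it is one of the two cells of a bridge. The free cells of different bridges are disjoint. Pass to a submatrix by fixing all pixels outside the free cells.

If $z(\nu)$ depends on free cells in both halves, then its first cell lies in the left half and its second in the right half, so $\nu$ is a bridge. Every other factor therefore rescales rows or columns by non-zero numbers. After removing these factors, the submatrix is the Kronecker product of the matrices $\Gamma_{p(\nu)}$ over the bridges. Ranks multiply under Kronecker products, and claim 2 completes the proof. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

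*Proof of theorem 2.* If $Q$ is the whole image, then $r(Q)\le1$. Otherwise the site of the last layer lies outside $Q$.

Windows extend downwards and to the right, so a site in $Q$ depends only on pixels of $Q$. For a crossing site $\nu$ and a channel $c$, let $\mu_{\nu,c}$ be the product of those factors that read sites in $Q$. It is a function of the pixels of $Q$ in the receptive field of $\nu$.

Treat the $\mu_{\nu,c}$ as indeterminates. By induction on the layer, each channel at a site $\omega\notin Q$ is a polynomial in them, with coefficients that depend only on pixels outside $Q$. Its total degree in the group $(\mu_{\nu,c})_c$ is at most the number of paths from $\nu$ to $\omega$. This holds because affine functions do not increase degrees, and products over windows add them.

If the last site is crossing, its indeterminate multiplies the whole score. It only rescales columns, so we discard it.

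Now fix the content of $Z$. This fixes $\mu_{\nu,c}$ for all $\nu\in\mathcal E$. The score becomes a combination of at most $\prod_{\nu\in\mathcal C\setminus\mathcal E}\binom{D(\nu)+p(\nu)}{p(\nu)}$ monomials. Their coefficients, viewed as vectors indexed by the rows, span all columns with this content of $Z$. Summing over the $M^{|Z|}$ contents proves the bound. ∎

*Proof of corollary 1.* For the upper bound, place a crossing site of layer $l$ in $\mathcal E$ whenever $M^{T_{l-1}^2}$ attains the minimum in the definition of $X$. Its receptive field has at most $\rho^2T_{l-1}^2$ pixels. By theorem 2, each layer contributes at most $\rho^2X$ to $\log r$.

For the lower bound, assume $X>0$ and let layer $l$ attain it. This layer has a crossing site, so $T_{l-1}<H$, and hence $T_{l-1}$ divides $H/2$. Its crossing sites lie in columns $H/2-aT_{l-1}$ with $1\le a<R_l\le\rho$. One such column contributes at least $X/\rho$ to the sum.

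Apply theorem 1 with $K=l$, $J=l-1$, $\Delta=aT_{l-1}$ and $d=\lfloor D/2\rfloor$. Every site in that column is a bridge. By (3), its $\log\beta$ is at least $\frac1{12}$ of its term in the sum. ∎

### B.4 Proof of Theorem 3

We call the block whose input map has side $h$ *block $h$*. Its input sites are $(u,v)T$, where $T=H/h$ and $0\le u,v<h$.

**Claim 4.** *An input site $(u,v)T$ of block $h$ has $\pi(u)\pi(v)$ paths. A site $\nu=(u,v)T$ in one of its stride-one layers satisfies*

$$\pi(\lfloor u/2\rfloor)\,\pi(\lfloor v/2\rfloor)\ \le\ p(\nu)\ \le\ \pi(u)\pi(v).$$

*Proof.* The two coordinates in (2) are independent. For an input site, the generating function of one coordinate is

$$\prod_{2^j<h}G(x^{2^j})(1+x^{2^j})=\frac{1-x^h}{1-x}\prod_{2^j<h}G(x^{2^j}).$$

Modulo $x^h$, this is the series defining $\pi$.

For the upper bound, extend each path from $\nu$ back to the input of the block using zero offsets. For the lower bound, use zero offsets in the remaining stride-one layers of the block. The pooling layer then leads to position $(\lfloor u/2\rfloor,\lfloor v/2\rfloor)$ of the next map. ∎

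**Claim 5.** *For almost all parameters, $\log r\ge\Lambda/100$.*

*Proof.* Put $d=\lfloor D/2\rfloor\ge M$. Any integer $1\le\delta\le B-1$ can be written as $\sum_ia_i$ with $0\le a_i<C_i$. Theorem 1 therefore applies in any block $h$ with $\Delta=\delta T$. We take $J$ to be the layer preceding the block, and $K$ to be the last layer with $a_i\ge1$.

*Suppose $8h_*\le H$.* Take $h=8h_*$ and $\delta=\min\{B-1,h/4\}$. The $\frac34h\delta$ sites with $h/4\le u<h$ and $h/2-\delta\le v<h/2$ are bridges. By claim 4, each has $p\ge\pi(h_*)^2$ paths. By (3) and the definition of $h_*$,

$$\binom{d+p}{d}\ge M^{(H/h_*)^2/3}\ge M^{T^2}.$$

Each of these bridges thus contributes at least $M^{T^2/4}$. Since $\delta/h\ge\frac1{16}\min\{1,B/h_*\}$, we get

$$\log r\ \ge\ \frac3{16}\cdot\frac{\delta}{h}\,H^2\log M\ \ge\ \frac{3}{256}\Lambda .$$

*Suppose $8h_*>H$.* Take $h=H$ and $\delta=\min\{B-1,H/2\}$. There are $H\delta$ bridges, each contributing $M$. Hence $\log r\ge H\delta\log M\ge\Lambda/16$. ∎

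**Claim 6.** *For all parameters and every quadrant $Q$, we have $r(Q)\le e^{12\Lambda}$.*

*Proof.* If $h_*\le B$, then $r(Q)\le M^{H^2}=e^\Lambda$. Otherwise $h_*\ge4$. Put $h=h_*/2$ and $T=H/h$, and let $\mathcal E$ consist of the crossing sites in the blocks preceding block $h$.

These sites lie outside $Q$, and their receptive fields have side at most $1+B(T-1)\le BT$. So $Z$ is contained in the first $BT$ rows and the first $BT$ columns of $Q$, which gives $|Z|\le2BTH$.

Consider a block $h'\le h$. In a stride-one layer of window size $C_i$, the crossing sites lie in at most $C_i-1$ rows and $C_i-1$ columns. In the pooling layer they lie in at most one row and one column. The block therefore has at most $2Bh'$ crossing sites, and all these blocks together have at most $4Bh$.

By claim 4, each of these sites has at most $\pi(h)^2$ paths. Since $h<h_*$, its binomial coefficient is less than $M^{T^2}$. Theorem 2 gives

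$$\log r(Q)\le(2BTH+4BhT^2)\log M=\frac{6BH^2\log M}{h}=12\Lambda .\qquad∎$$

*Proof of theorem 3.* Claims 5 and 6 prove part 1.

For part 2, consider a non-overlapping network with total stride $H$. Its only crossing site for the right half is in the first layer $l$ with $T_l=H$, and that site has one path. Theorem 2 gives $r\le D_l+1$.

For part 3, we may assume $\mathcal A\ne0$. For a set $E$ of pixels, let $\mathcal U_E$ be the span of the functions of the content of $E$ obtained from $\mathcal A$ by fixing all other pixels. Then $\dim\mathcal U_E=r(E)=r(E^c)$. For disjoint $E$ and $E'$,

$$\mathcal U_{E\cup E'}\subseteq\mathcal U_E\otimes\mathcal U_{E'},\tag{4}$$

because the projections onto $\mathcal U_E$ and $\mathcal U_{E'}$ act on different variables and both fix $\mathcal A$. Hence $r(E\cup E')\le r(E)r(E')$. Taking complements gives $r(E\setminus E')\le r(E)r(E')$ whenever $E'\subseteq E$.

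Write $Q_{ij}$ for the quadrant with corner $(i,j)$. The square $[i_0,i_1)\times[j_0,j_1)$ equals

$$(Q_{i_0j_0}\setminus Q_{i_1j_0})\setminus(Q_{i_0j_1}\setminus Q_{i_1j_1}),$$

and each difference here is between nested sets. By claim 6, every square $E$ has $r(E)\le e^{48\Lambda}$.

Now build a network of $2\times2$ pooling layers, at first without sharing. Choose a basis of $\mathcal U_E$ for each cell $E$. At the site with cell $E$, let the channels compute all products of one basis function from each of the four sub-cells. There are at most $e^{192\Lambda}$ such products. By (4), the basis of $\mathcal U_E$ consists of linear combinations of them, so the next layer can read it. The construction starts at the pixels because $F$ is non-singular, and a final dense layer outputs $\mathcal A$.

To restore sharing, give each of the at most $H^2$ sites of a layer its own group of channels. That group reads, at each window position, the group assigned to the corresponding sub-cell. By induction, each group has the correct value at its own site. Finally, $\Lambda\ge2H\log2$ implies $H^2\le e^\Lambda$, so $e^{193\Lambda}$ channels suffice. ∎

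### B.5 Proof of Corollary 2

We write $\asymp$ for equality up to constant factors. The number $\pi(h)$ counts choices of offsets, with $G(1)=2^\gamma$ options at each scale $2^j$, whose weighted sum is at most $h$.

Offsets at scales above $h$ must vanish. Offsets at the first $k$ scales can be chosen freely if $B2^k\le h$. Hence $\pi(h)\asymp h^\gamma$.

Let $\Phi(h)=\log\binom{D+\pi(h)^2}{D}$. Then $h_*$ is the first power of two with $h^2\Phi(h)\ge H^2\log M$. Doubling $h$ multiplies the left side by at least four. So any power of two $h\ge1$ with $h^2\Phi(h)\asymp H^2$ satisfies $h\asymp h_*$, and then $\Lambda\asymp H^2/h$.

If $D\le H^{\theta-\varepsilon}$, choose $h\asymp H/\sqrt{D\log H}$. Then

$$\pi(h)^2/D\asymp H^{2\gamma}D^{-\gamma-1}(\log H)^{-\gamma},$$

which lies between two fixed positive powers of $H$. By (3), $\Phi(h)\asymp D\log H$.

If $H^{\theta+\varepsilon}\le D\le e^{H^2}$, choose $h\asymp(H^2/\log D)^{1/(2\gamma+2)}$. Then $\pi(h)^2=O(H^\theta)=O(D^{\theta/(\theta+\varepsilon)})$. By (3), $\Phi(h)\asymp h^{2\gamma}\log D$.

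In both cases $h^2\Phi(h)\asymp H^2$, and theorem 3 gives the stated order. ∎

### B.6 Proof of Theorem 4

Let $g$ be the largest power of four with $4g\le D$. Let $t$ be the largest power of two with $q:=M^{t^2}\le H^{1/16}$. Put $T=t\sqrt g$ and $h=H/T$. Then $g\asymp D$ and $t^2\asymp\log q\asymp\log H$. For large $H$ we also have $h/4\ge gq^3$, because $4tg^{3/2}q^3\le4tH^{15/16}\le H$.

*Encoding.* In the blocks preceding block $h$, the stride-one layers only copy. Label the contents of a pixel by $0,\dots,M-1$.

While the cells grow to side $t$, each pooling layer copies the labels of its four sub-cells into four channels. If these labels lie in $\{0,\dots,q_0-1\}$, their linear combination with coefficients $1,q_0,q_0^2,q_0^3$ labels the larger cell bijectively. From side $t$ to side $T$, the pooling layers copy the labels without combining them.

The input of block $h$ thus provides, at position $(u,v)$, a vector $Y(u,v)\in\{0,\dots,q-1\}^g$ that encodes its cell bijectively.

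*Comparison.* The first layer of block $h$ copies $Y(u,v)$, $Y(u,v+1)$, $Y(u+1,v)$ and $Y(u+1,v+1)$ into $4g$ channels. Its other stride-one layers preserve them. The difference

$$Y_c(2U+1,2V+1)-Y_c(2U+1,2V+2)$$

is then a linear function of the channels at each of the two positions $(2U,2V+1)$ and $(2U+1,2V+1)$. So channel $c$ of the pooling site $(U,V)$ can compute its square.

Let $z$ be $1$ minus the sum of these $g$ channels divided by $gq^2$. In column $V=h/4-1$ and row $U$ it equals

$$z_U=1-\frac{\|Y-Y'\|^2}{gq^2}\in(0,1],$$

where $Y$ and $Y'$ encode adjacent cells on opposite sides of the partition. Different values of $U$ involve disjoint cells.

*Amplification.* Repeat the proof of claim 3, restricting each product to one column of its window. Use column $0$ in the stride-one layers and in the last pooling layer, and column $1$ in the other pooling layers. These columns never lie outside the image, and together they select $V=h/4-1$. The number of vertical paths from row $U$ is $\pi(U)$. The limit tensor is therefore $\prod_{U<h/2}z_U^{\pi(U)}$.

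Its matricization is the Kronecker product of an all-ones matrix, for the unused pixels, and the $q^g\times q^g$ matrices $A_U=[z_U^{\pi(U)}]_{Y,Y'}$. Stable rank is multiplicative under Kronecker products and is always at least one.

Since $G(x)\ge1+x$ coefficientwise, we have $\pi(U)\ge U+1$. For $U\ge h/4$, the entries of $A_U$ are therefore at most $e^{-q\|Y-Y'\|^2}$. Its row sums are at most $(1+qe^{-q})^g\le2^g$. The matrix is symmetric and non-negative with unit diagonal, so $\operatorname{sr}(A_U)\ge(q/4)^g$.

There are $h/4$ such values of $U$. The logarithm of the stable rank of the limit is thus at least

$$\frac{hg}{4}\log\frac q4=\frac{H\sqrt g}{4t}\log\frac q4\ \asymp\ H\sqrt{D\log H}.$$

Stable rank is invariant under scaling and continuous at non-zero matrices, so some finite $\lambda$ attains at least half of the limiting value. The matching upper bound on the entropy follows from claim 6 and the estimate of $\Lambda$ in app. B.5, since $\theta\ge1$. ∎
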